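\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\F}{\mathbb{F}_{q}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}

\begin{document}

\title{A Short Proof for the Generalized Fano and Non-Fano Index Coding Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The best rate of a linear index code can depend on the characteristic of the field. For every prime $p$, Sharififar, Sadeghi and Aboutorab exhibited this dependence through two instances with $2p^2+4p+3$ users and broadcast rate $p+1$. Linear coding is optimal for their $p$-Fano instance exactly in characteristic $p$, and for their $p$-non-Fano instance exactly in the other characteristics. In this paper, we give a short, self-contained proof of both statements. The converse is a single dimension count, shared by the two instances, which needs no reduction to a matroid and no rank inequality. It shows that, in an excluded characteristic, every vector linear code has rate at least $p+1+1/(p+3)$. Hence the rate $p+1$ cannot even be approached by linear codes of growing length, a case which the original argument does not treat. The identity behind the count also determines, in a few lines, the fields over which the basis and circuit conditions of the $p$-Fano and $p$-non-Fano matroids can be realized. Finally, the same proof applies to two smaller instances with $p^2+2p+2$ users.
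\end{abstract}

\section{Introduction}

Matroids, introduced by Whitney \cite{Whitney}, record the dependence relations within a family of vectors. Some sets of relations can be realized only over fields of certain characteristics. The smallest examples are the Fano matroid, which requires characteristic two, and the non-Fano matroid, which forbids it. This pair underlies the proof that linear codes are insufficient for network coding \cite{DFZ05}. Its analogue for an arbitrary prime $p$ goes back to Lazarson \cite{Lazarson}; see also Lindstr\"om \cite{Lindstrom}.

In index coding \cite{Birk,BarYossef}, a server broadcasts to users who each want one message and already hold some of the others. A matroid can be converted into an index coding instance \cite{Rouayheb}, but the general conversion produces many users. Sharififar, Sadeghi and Aboutorab built small instances directly, first for characteristic three \cite{SSA22} and then for every prime $p$ \cite{SSA24}. The main result of \cite{SSA24} is that linear coding over $\F$ is optimal for their $p$-Fano instance if and only if $\F$ has characteristic $p$, and for their $p$-non-Fano instance if and only if it does not.

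The converse in \cite{SSA24} has two stages. A series of reduction lemmas extracts a matroid representation from the encoding matrix, and a computation with block matrices then determines the characteristic. This argument concerns codes of rate exactly $p+1$. The linear broadcast rate, however, is an infimum over all message lengths, so codes whose rates tend to $p+1$ must also be excluded.

The established tool for excluding such sequences is a characteristic-dependent linear rank inequality. Inequalities for the Fano and non-Fano configurations were obtained by Blasiak, Kleinberg and Lubetzky \cite{BKL} and by Dougherty, Freiling and Zeger \cite{DFZ13}. Inequalities for general $p$ were given by Das and Rai \cite{DasRai}, Pe\~na and Sarria \cite{PenaSarria}, and recently Pe\~na-Macias and Saenz Lesmes \cite{PenaSaenz}. Their proofs pass, in several steps, to subspaces on which the desired relations hold exactly, and track the codimension lost at each step.

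In this paper, we prove the result of \cite{SSA24} directly from the decoding matrices. The idea is that if a vector has $p+1$ components, then the $p+1$ vectors obtained by erasing one component add up to $p$ times the vector. This identity is not new. It is the relation in Lazarson's configuration and in the Char-$m$ networks of Connelly and Zeger \cite{ConnellyZeger}, and it underlies \cite[Lemmas 3, 5 and 6]{PenaSarria}, of which our matroid proof is a condensed form. The principle of paying for exact relations with dimensions is also taken from the works above. Our contribution is the short converse for index coding. It counts the solutions of one homogeneous linear system, and it never has to show that the code represents a matroid, exactly or approximately.

The paper is arranged as follows.
\begin{itemize}
\item Section \ref{sec:model} fixes the model and the decoding condition.
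\item Section \ref{sec:matroid} states the identity and deduces the matroid results \cite[Theorems 1 and 2]{SSA24}. As in the proofs given there, these concern the prescribed basis and circuit sets (Remark \ref{rem:class}).
\item Section \ref{sec:index} proves the main result \cite[Theorems 3 and 4]{SSA24}, with a gap of at least $1/(p+3)$ in the excluded characteristics. We use the instances of \cite{SSA24} with misprinted indices corrected (Remark \ref{rem:labels}). From Section \ref{sec:matroid}, only the one-line Lemma \ref{lem:sum} is needed.
\item Subsection \ref{sub:small} observes that the same proof works with $p^2+2p+2$ users.
\end{itemize}

\section{System Model and Background}\label{sec:model}

\subsection{Notation}
Throughout, $p$ is a prime and $\F$ is a finite field. Thus $p=0$ in $\F$ exactly when $\F$ has characteristic $p$. The indices $i,j,k,l$ range over $[p+1]=\{1,\dots,p+1\}$ and are read cyclically, so that $l-1$ means $p+1$ when $l=1$. The unit vectors of $\F^{p+1}$ are $\be_1,\dots,\be_{p+1}$, and $\one$ is their sum.

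\subsection{System Model}
An index coding instance $\mathcal{I}$ has finitely many users. User $u$ wants a message $\bx_u\in\mathcal{X}^t$, where $\mathcal{X}$ is a finite alphabet with at least two letters. It has an \emph{interfering set} $B_u$ of other users, and it knows $\bx_{u'}$ for all $u'\notin B_u\cup\{u\}$. A $(t,r)$ \emph{index code} maps the messages to a word $\by\in\mathcal{X}^r$ from which every user, with the help of the messages it knows, recovers its own. The \emph{broadcast rate} $\beta(\mathcal{I})$ is the infimum of $r/t$ over all alphabets and codes.

A set $M$ of users is \emph{independent} if $M\setminus\{u\}\subseteq B_u$ for every $u\in M$. Once the messages outside $M$ are fixed, $\by$ determines all the messages in $M$. This gives the standard bound
\begin{equation}\label{eq:mais}
\beta(\mathcal{I})\geq |M|.
\end{equation}

\subsection{Linear Index Code}
A code is \emph{linear} over $\F$ if $\mathcal{X}=\F$, the decoders are linear, and $\by=\sum_u\bH_u\bx_u$ for matrices $\bH_u\in\F^{r\times t}$. It is \emph{scalar} if $t=1$. The \emph{linear broadcast rate} $\lambda_q(\mathcal{I})$ is the infimum of $r/t$ over these codes, for all $t$. Clearly $\lambda_q(\mathcal{I})\geq\beta(\mathcal{I})$.

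We use the block form of the decoding condition in \cite{BarYossef}: user $u$ can decode if and only if some $\bD_u\in\F^{t\times r}$ satisfies
\begin{equation}\label{eq:dec}
\bD_u\bH_u=\boldsymbol{I}_t,\qquad \bD_u\bH_{u'}=\zero\quad\text{for all }u'\in B_u.
\end{equation}
Indeed, setting the known messages to zero in a decoder gives such a matrix. Conversely, the user can subtract the known terms from $\by$ and apply $\bD_u$.

Let $V_u$ be the column space of $\bH_u$. By \eqref{eq:dec}, $V_u$ has dimension $t$, and $\bD_u$ is injective on $V_u$ and vanishes on $V_{u'}$ for $u'\in B_u$. If $M$ is independent, then the matrix obtained by stacking the $\bD_u$, $u\in M$, has the right inverse $[\bH_u]_{u\in M}$. Therefore
\begin{equation}\label{eq:ker}
\dim\bigcap_{u\in M}\ker\bD_u=r-|M|t.
\end{equation}

\subsection{Matroid Representations}
Consider a matroid with rank function $f$. For $t\geq1$, a \emph{$t$-linear representation} over $\F$ assigns to each element $u$ a subspace $V_u$ of a common $\F$-vector space so that $\dim\sum_{u\in N}V_u=tf(N)$ for every set $N$. We take the common space to be the sum of all the $V_u$. The subspaces of a basis then form a direct sum decomposition of it. In a circuit, each subspace lies in the sum of the others, and the others form a direct sum.

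\section{The $p$-Fano and $p$-non-Fano Matroid Instances}\label{sec:matroid}

\subsection{A Summation Identity}

\begin{lem}\label{lem:sum}
Let $\bD_1,\dots,\bD_{p+1}$ be linear maps on a vector space, and let $\bv,\bv_1,\dots,\bv_{p+1}$ be vectors such that
\begin{equation}\label{eq:erase}
\bD_i\bv_i=\zero,\qquad \bD_i\bv_l=\bD_i\bv\quad\text{for all }l\neq i.
\end{equation}
Then $\sum_l\bv_l-p\bv\in\bigcap_i\ker\bD_i$.
\end{lem}

\begin{proof}
In $\sum_l\bD_i\bv_l$, one term is zero and the other $p$ terms equal $\bD_i\bv$.
\end{proof}

\subsection{The Classes $\mathcal{N}_F(p)$ and $\mathcal{N}_{nF}(p)$}

\begin{defn}[\cite{SSA24}]\label{def:matroid}
Consider matroids on the $2p+3$ elements $a_1,\dots,a_{p+1},b_1,\dots,b_{p+1},c$ in which $\{a_1,\dots,a_{p+1}\}$ is a basis and, for every $i$, the sets
\[
\{a_j:j\neq i\}\cup\{b_i\}\qquad\text{and}\qquad\{a_i,b_i,c\}
\]
are circuits. Such a matroid belongs to the \emph{$p$-Fano class} $\mathcal{N}_F(p)$ if $\{b_1,\dots,b_{p+1}\}$ is a circuit, and to the \emph{$p$-non-Fano class} $\mathcal{N}_{nF}(p)$ if this set is a basis.
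\end{defn}

\begin{rem}\label{rem:class}
In \cite{SSA24}, the elements $a_i,b_i,c$ are numbered $i$, $2p+3-i$ and $2p+3$. The definition prescribes only some of the ranks. We call a class \emph{linearly representable} over $\F$ if one of its members has a $t$-linear representation over $\F$ for some $t$. This is the sense in which the result is proved in \cite{SSA24}, where the listed bases and circuits are verified. The ranks that are not listed may vary with the field.
\end{rem}

\begin{thm}\label{thm:matroid}
The class $\mathcal{N}_F(p)$ is linearly representable over $\F$ if and only if $\F$ has characteristic $p$. The class $\mathcal{N}_{nF}(p)$ is linearly representable over $\F$ if and only if $\F$ has characteristic other than $p$. In both cases $t=1$ suffices.
\end{thm}

\begin{proof}
\emph{Necessity.} Take a $t$-linear representation, and let $\bD_i$ be the projection onto $V_{a_i}$ in the direct sum $\bigoplus_jV_{a_j}$. The first family of circuits shows that $\bD_i$ vanishes on $V_{b_i}$. Given $\bv\in V_c$, the second family provides $\bv_l\in V_{b_l}$ with $\bv-\bv_l\in V_{a_l}$. Thus \eqref{eq:erase} holds, and Lemma \ref{lem:sum} gives
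\[
\textstyle\sum_l\bv_l=p\bv.
\]
If $p\neq0$ in $\F$, then $\sum_lV_{b_l}$ contains $V_c$, and hence every $V_{a_i}\subseteq V_{b_i}+V_c$. So the $b_l$ have rank $p+1$ and do not form a circuit. If $p=0$ and the $b_l$ form a basis, then every $\bv_l$ is zero, so $\bv\in V_{a_1}\cap V_{a_2}=\{\zero\}$. This contradicts $\dim V_c=t$.

\emph{Sufficiency.} Assign $\be_i$ to $a_i$, $\one-\be_i$ to $b_i$, and $\one$ to $c$. The $a_i$ form a basis. The equations $\one-\be_i=\sum_{j\neq i}\be_j$ and $\one=\be_i+(\one-\be_i)$ give the two families of circuits. Finally, $\sum_l\alpha_l(\one-\be_l)=\zero$ means that $\alpha_i=\sum_l\alpha_l$ for all $i$, that is, all $\alpha_i$ have a common value $\alpha$ with $p\alpha=0$. So the $b_l$ form a circuit if $p=0$ in $\F$, and a basis otherwise.
\end{proof}

\section{The $p$-Fano and $p$-non-Fano Index Coding Instances}\label{sec:index}

\subsection{The Instances $\mathcal{I}_F(p)$ and $\mathcal{I}_{nF}(p)$}

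For $j\neq l$, let $s(l,j)$ be the first index after $j$, in cyclic order, that differs from $l$. We only need that $s(l,j)\notin\{l,j\}$.

\begin{defn}[\cite{SSA24}]\label{def:index}
Both instances have the users $a_i$, $b_i$, $c$, the users $z_{l,j}$ for all $l,j$, and, for each $l$, the group of $p-1$ users
\[
W_l=\{w_{l,j}:j\notin\{l-1,l\}\}.
\]
This makes $2p^2+4p+3$ users. The two instances share the interfering sets
\begin{align*}
B_{a_i}&=\{a_j:j\neq i\}\cup\{b_i\}\cup\{z_{l,j}:l\in[p+1],\,j\neq i\},\\
B_{z_{l,l}}&=\emptyset,\\
B_{z_{l,j}}&=\{z_{l,k}:k\notin\{l,j,s(l,j)\}\}\cup\{b_l\},\quad j\neq l,\\
B_{w}&=(W_l\setminus\{w\})\cup\{z_{l,l},b_l,c\},\quad w\in W_l.
\end{align*}
In the \emph{$p$-Fano instance} $\mathcal{I}_F(p)$,
\[
B_{b_l}=\{b_k:k\notin\{l-1,l\}\},\qquad B_c=\{b_1,\dots,b_{p+1}\}.
\]
In the \emph{$p$-non-Fano instance} $\mathcal{I}_{nF}(p)$,
\[
B_{b_l}=\{b_k:k\neq l\},\qquad B_c=\emptyset.
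\]
\end{defn}

\begin{rem}\label{rem:labels}
In the notation of \cite{SSA24}, $z_{l,j}$ is $z(l,j)$ and $W_l$ is $\{z'(l)\}\cup Z_l''$, while $a_i,b_i,c$ are numbered as in Remark \ref{rem:class}. Three indices in the general formulas for the interfering sets there are misprinted. Following the example for $p=3$ and the proofs in that paper, we read $l+1$ for $l+2$ in $B_{z(l,l-1)}$, $\{i,i+1\}$ for $\{i,1\}$ in $B_{2p+1}$, and $\{n-j\}$ for $\{j\}$ in the non-Fano set $B_{n-j}$, where $n=2p+3$.
\end{rem}

Call $\F$ \emph{admissible} for $\mathcal{I}_F(p)$ if it has characteristic $p$, and admissible for $\mathcal{I}_{nF}(p)$ if it has any other characteristic.

\begin{thm}\label{thm:main}
Let $\mathcal{I}$ be $\mathcal{I}_F(p)$ or $\mathcal{I}_{nF}(p)$. Then
\[
\lambda_q(\mathcal{I})=\beta(\mathcal{I})=p+1
\]
if and only if $\F$ is admissible for $\mathcal{I}$. Over an admissible field, a scalar code attains this rate. Over any other finite field,
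\[
\lambda_q(\mathcal{I})\geq p+1+\frac{1}{p+3}.
\]
\end{thm}

\begin{proof}
The users $a_1,\dots,a_{p+1}$ are independent, so $\beta(\mathcal{I})\geq p+1$ by \eqref{eq:mais}. Propositions \ref{prop:code} and \ref{prop:converse} give the rest.
\end{proof}

\subsection{An Optimal Scalar Code}

The encoding matrix below is the one in \cite{SSA24}. Writing down the decoders replaces the rank computations made there.

\begin{prop}\label{prop:code}
If $\F$ is admissible for $\mathcal{I}$, then $\mathcal{I}$ has a $(1,p+1)$ linear code over $\F$.
\end{prop}

\begin{proof}
Choose the columns and decoders as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
User $u$ & $\bH_u$ & $\bD_u\by$\\ \hline
$a_j$ and $z_{j,j}$ & $\be_j$ & $y_j$\\
$z_{l,j}$, $j\neq l$ & $\be_j$ & $y_j-y_{s(l,j)}$\\
$w_{l,j}$ & $\be_j$ & $y_j-y_{l-1}$\\ \hline
$b_l$ in $\mathcal{I}_F(p)$ & $\one-\be_l$ & $y_{l-1}-y_l$\\
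$c$ in $\mathcal{I}_F(p)$ & $\one$ & $\sum_iy_i$\\ \hline
$b_l$ in $\mathcal{I}_{nF}(p)$ & $\one-\be_l$ & $p^{-1}\sum_iy_i-y_l$\\
$c$ in $\mathcal{I}_{nF}(p)$ & $\one$ & $y_1$
\end{tabular}
\end{center}
We check \eqref{eq:dec}. A decoder that reads one coordinate finds $1$ in its own column and $0$ in every interfering column. A decoder that subtracts two coordinates finds $1$ and $0$, in this order, in its own column, and two equal entries in every interfering column. In $\mathcal{I}_F(p)$, the decoder of $c$ gives $p+1=1$ on $\one$ and $p=0$ on each $\one-\be_k$. In $\mathcal{I}_{nF}(p)$, the decoder of $b_l$ gives $1$ on $\one-\be_l$ and $0$ on $\one-\be_k$ for $k\neq l$.
\end{proof}

\subsection{The Converse}

\begin{prop}\label{prop:converse}
If $\F$ is not admissible for $\mathcal{I}$, then every $(t,r)$ linear code for $\mathcal{I}$ over $\F$ satisfies $t\leq(p+3)\delta$, where $\delta=r-(p+1)t$.
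\end{prop}

\begin{proof}
The sets $\{a_1,\dots,a_{p+1}\}$ and $W_l$ are independent. By \eqref{eq:ker}, the spaces
\[
K=\bigcap_i\ker\bD_{a_i},\qquad U_l=\bigcap_{w\in W_l}\ker\bD_w
\]
have dimensions $\delta$ and $2t+\delta$, respectively. Moreover, $U_l$ contains $V_c$, $V_{b_l}$ and $V_{z_{l,l}}$.

Let $S$ be the space of tuples $(\bv,\bv_1,\dots,\bv_{p+1})$ in $V_c\times\prod_lV_{b_l}$ that satisfy
\begin{align}
\bv-\bv_l&\in V_{z_{l,l}}\quad\text{for every }l,\label{eq:sys1}\\
\textstyle\sum_l\bv_l&=p\bv.\label{eq:sys2}
\end{align}
There are $(p+2)t$ unknowns. Since $\bv-\bv_l$ already lies in $U_l$, each condition in \eqref{eq:sys1} amounts to at most $\dim U_l-t=t+\delta$ linear equations. Since $B_{a_i}$ contains $b_i$ and all $z_{l,l}$ with $l\neq i$, every solution of \eqref{eq:sys1} satisfies \eqref{eq:erase} with $\bD_i=\bD_{a_i}$. By Lemma \ref{lem:sum}, $\sum_l\bv_l-p\bv$ then lies in $K$, so \eqref{eq:sys2} adds at most $\delta$ equations. Hence
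\[
\dim S\geq(p+2)t-(p+1)(t+\delta)-\delta=t-(p+2)\delta.
\]
It remains to show that $\dim S\leq\delta$, which we do by embedding $S$ in $K$.

\emph{The instance $\mathcal{I}_{nF}(p)$, with $p=0$ in $\F$.} Applying $\bD_{b_l}$ to \eqref{eq:sys2} gives $\bD_{b_l}\bv_l=\zero$, so $\bv_l=\zero$ for every $l$. Thus $\bv$ determines the tuple, and $\bv\in K$ by \eqref{eq:erase}.

\emph{The instance $\mathcal{I}_F(p)$, with $p\neq0$ in $\F$.} Applying $\bD_c$ to \eqref{eq:sys2} gives $p\bD_c\bv=\zero$, so $\bv=\zero$. Applying $\bD_{b_l}$ now gives $\bD_{b_l}\bv_l=-\bD_{b_l}\bv_{l-1}$, so $\bv_{l-1}$ determines $\bv_l$. Thus $\bv_1$ determines the tuple, and $\bv_1\in K$ by \eqref{eq:erase}.
\end{proof}

\subsection{Smaller Instances}\label{sub:small}

\begin{cor}\label{cor:small}
In either instance, delete all the users $z_{l,j}$, and put $a_l$ in place of $z_{l,l}$ in $B_w$ for every $w\in W_l$. The resulting instance has $p^2+2p+2$ users, and Theorem \ref{thm:main} holds for it with the same admissible fields.
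\end{cor}

\begin{proof}
The code of Proposition \ref{prop:code} still works, because $a_l$ and $z_{l,l}$ have the same column. Proposition \ref{prop:converse} does not use the users $z_{l,j}$ with $j\neq l$. About $z_{l,l}$, it uses only that this user belongs to $B_w$ for $w\in W_l$ and to $B_{a_i}$ for $i\neq l$. Both properties now hold for $a_l$. The users $a_i$ remain independent, and $(2p+3)+(p+1)(p-1)=p^2+2p+2$ users are left.
\end{proof}

\begin{exmp}
For $p=3$, Corollary \ref{cor:small} gives instances with $17$ users, compared with $33$ in \cite{SSA24} and $29$ in \cite{SSA22}. Their linear broadcast rate is $4$ over admissible fields and at least $25/6$ over all other finite fields.
\end{exmp}

\section{Conclusion}

We proved that linear coding is optimal for the $p$-Fano index coding instance exactly in characteristic $p$, and for the $p$-non-Fano instance exactly in the other characteristics. Achievability follows from a table of decoders. The converse compares two bounds on the dimension of the solution space of one linear system. In the excluded characteristics it gives a gap of at least $1/(p+3)$, uniformly in the field size and the message length. We have not determined the exact linear broadcast rate in those characteristics.

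\end{document}
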